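# Inference versus Search for Clausal Decompositions of Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximated consistency lets a solver choose how much inference to spend on a Knapsack Constraint. One might expect that a saving in inference can be made up by a moderate amount of search. We show that this fails in the worst case when inference is unit propagation on a fixed clausal decomposition and search branches on the item variables. Every Knapsack Constraint with $n$ items and numbers up to $U$ has a decomposition of size $O(n^5\epsilon^{-1}\log U)$ that achieves $\epsilon$-GAC. It refutes, without search, every subproblem that misses the profit bound by a factor $1+\epsilon$. Our main result is that the exponent of $1/\epsilon$ is a threshold. For every $\delta\in(0,1)$ and every $N$, there are constraints with arbitrarily small $\epsilon$ and $n\le(1/\epsilon)^\delta$ for which every decomposition of size $(1/\epsilon)^{1-\delta}$ needs $(1/\epsilon)^N$ search nodes on some such subproblem. Moreover, for a small constant $c=c(\delta)>0$, large $n$, and $2^{-n^c}\le\epsilon\le n^{-1/c}$, size $(1/\epsilon)^c$ can force $2^{n^{1-\delta}}$ steps, even if nogoods over the item variables are learned. No complexity assumption is used.

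**Keywords:** global constraints, approximated consistency, decompositions, unit propagation, lower bounds for search

## 1 Introduction

A constraint solver divides its effort between inference and search. For optimization constraints, complete inference is often NP-hard, so some of it has to be given up. We want to know what this costs in search. We study the question for the following constraint.

**Definition 1.** Let $n\ge2$ and $w_1,\dots,w_n,p_1,\dots,p_n,C,B\in\mathbb N$. For $x\in\{0,1\}^n$, write $w(x)=\sum_i w_ix_i$ and $p(x)=\sum_i p_ix_i$.

- We call $x$ *feasible* iff $w(x)\le C$.
- The *solutions* of the Knapsack Constraint on the *item variables* $X_1,\dots,X_n$ are the feasible $x$ with $p(x)>B$.
- If $w_i=p_i$ for all $i$, we speak of a *Subset-Sum Constraint*.

Trick [25] achieves generalized arc-consistency (GAC) for Subset-Sum Constraints in pseudo-polynomial time. Sellmann [24] introduced $\epsilon$-GAC, which tolerates a relative error $\epsilon$ in the profit, and achieved it for Knapsack Constraints in time $O(n\log n+n/\epsilon^2)$. He ended with the hope that such adjustable filtering would shed light on the relation between inference and search. Knapsack approximation has since become much faster [14, 21]. However, faster algorithms do not tell us what happens when too little inference is used.

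A lower bound needs a model of inference. We take unit propagation on a decomposition into clauses, with arbitrary auxiliary variables. Bessiere et al. [10] showed that this model is polynomially equivalent to monotone circuits and that it covers decompositions into table constraints of bounded arity. A single linear inequality has a polynomial-size decomposition that achieves GAC [4, 7]; see also [8]. A linear equation has none unless a complexity collapse occurs [1]. Unconditional bounds on the size of decompositions are known for AllDifferent [10] and for systems of parity constraints [19].

On the side of search, exponential lower bounds are known for specific knapsack algorithms [15], and for solvers that branch only on the inputs of a given circuit encoding [20]. These results fix the inference. For general algorithms, a nearly linear dependence on the target of a Subset-Sum instance is necessary if the Strong Exponential Time Hypothesis holds [2].

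We prove unconditional bounds that hold for *every* decomposition of a given size. The decomposition may depend on the constraint and on $\epsilon$, but it is fixed before the domains are known. The task is to refute domains on which the best feasible profit is at most $B/(1+\epsilon)$, by branching on item variables. In the worst case, we find the following.

| Size of the decomposition | Search needed | Conditions |
|---|---|---|
| $O(n^5\epsilon^{-1}\log U)$ | none (Theorem 1) | all numbers at most $U$ |
| at most $(1/\epsilon)^{1-\delta}$ | more than any fixed power of $1/\epsilon$ (Theorem 2) | already for $n\le(1/\epsilon)^\delta$, along a sequence $\epsilon\to0$ |
| at most $(1/\epsilon)^{c}$, $c=c(\delta)$ | $2^{n^{1-\delta}}$, even with nogoods over item variables (Theorem 3) | $n$ large, $2^{-n^c}\le\epsilon\le n^{-1/c}$ |

Thus, in this model, no polynomial amount of search lowers the exponent of $1/\epsilon$ in the cost of inference.

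Section 2 reviews decompositions, and Section 3 defines our measures of search. Section 4 gives the decomposition that achieves $\epsilon$-GAC. Sections 5 and 6 prove the two lower bounds.

## 2 Clausal Decompositions

A *domain* is a product $D=D_1\times\dots\times D_n$ of non-empty sets $D_i\subseteq\{0,1\}$. A *decomposition* of a constraint is a set $F$ of non-empty clauses over the item variables and auxiliary variables, such that $x$ is a solution iff it extends to a model of $F$. Its *size* $S$ is the number of literal occurrences.

We describe unit propagation by rules. An *atom* is a literal or the symbol $\bot$.

- Each occurrence of a literal in a clause gives a rule. Its conclusion is that literal, and its premises are the negations of the other literals of the clause.
- Each variable $y$ of $F$ gives a rule with premises $y,\neg y$ and conclusion $\bot$.

There are at most $2S$ rules. Propagation on $D$ starts from the literals fixed by $D$ and applies the rules exhaustively. We say that $F$ *refutes* $D$ iff $\bot$ is derived. A refuted domain contains no solution, and all its subdomains are refuted too.

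A *monotone circuit* consists of AND and OR gates of fan-in two and may use constants. We present a domain to it by the $2n$ bits $[b\in D_i]$. The following is essentially from [10].

**Lemma 1.** *(a) A monotone circuit with $s$ gates can be translated into clauses of total size $O(s)$, with one variable per gate, such that propagation on $D$ falsifies every gate that has value 0 on $D$. Every $x$ extends to a model by giving the gates their values on $\{x\}$.*

*(b) For a decomposition of size $S$, a monotone circuit with $O(S^3)$ gates accepts exactly the domains that are not refuted.*

*Proof.* (a) Represent the input $[b\in D_i]$ by the literal "$X_i=b$". For $g=g_1\wedge g_2$, use $g\to g_1$ and $g\to g_2$. For $g=g_1\vee g_2$, use $g\to g_1\vee g_2$. Constants get unit clauses.

(b) Propagation ends after at most $2S+1$ parallel rounds. For each round and atom, compute the bit "not yet derived". It is the AND of the previous such bit and, over all rules with this conclusion, of the OR of the previous bits of the premises. One round takes $O(S^2)$ gates. □

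## 3 Measuring Search

**Definition 2.** Let $0<\epsilon\le1$.

- Following [24], a domain $D$ is *$\epsilon$-GAC* iff every value of every $D_i$ is used by some feasible $x\in D$ with $p(x)>B-\epsilon P^*$. Here $P^*$ is the maximum feasible profit in $D$.
- A decomposition *achieves $\epsilon$-GAC* iff propagation on any domain either refutes it or leaves an $\epsilon$-GAC domain.
- A domain $D$ is *$\epsilon$-infeasible* iff $(1+\epsilon)p(x)\le B$ for all feasible $x\in D$.

An $\epsilon$-GAC domain has $(1+\epsilon)P^*>B$. Hence a decomposition that achieves $\epsilon$-GAC refutes all $\epsilon$-infeasible domains. A weaker one may need search.

**Definition 3.** Fix a decomposition $F$ and a domain $D$ without solutions.

- A *search tree* for $D$ is a binary tree of domains with root $D$. Each inner node is split on one of its unfixed item variables, and each leaf is refuted by $F$.
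- A *cover* of $D$ is a set of refuted subdomains whose union is $D$.

The leaves of a search tree form a cover. Covers also account for solvers that explain each failure or filtering step of $F$ by a clause over the item variables, and then reason with these clauses. The assignments that violate such an explanation form a refuted domain. The explanations exclude all of $D$ only if these domains cover $D$. So the size of a smallest cover bounds the number of explanations from below, however they are combined.

## 4 Approximated Consistency by Unit Propagation

The filtering algorithm in [24] rounds the profits but computes shortest paths with exact weights. Turning all possible distances into Boolean variables would give pseudo-polynomial size. We therefore treat the weights first.

### 4.1 Scaling of Weights

Consider an acyclic graph with arc set $E$, a source and a sink. By a *path* we mean a source-sink path, and we assume that all paths have $n$ arcs. Arc lengths $w(e)$ lie in $\{0,\dots,C+1\}$. A path $P$ is *short* iff $w(P)\le C$. We use bit scaling, as in [17] and, for a single inequality, in [7, 8].

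Let $h$ be minimal with $2^h>C+1$, and define the *excess*
$$\eta_j(P):=\sum_{e\in P}\lfloor w(e)/2^j\rfloor-\lfloor C/2^j\rfloor .$$
Then $\eta_h(P)=0$ and $\eta_0(P)=w(P)-C$. Furthermore,
$$\eta_j(P)\le-n\ \Rightarrow\ P\text{ is short}\ \Rightarrow\ \eta_j(P)\le0, \tag{1}$$
$$2\eta_j(P)-1\le \eta_{j-1}(P)\le 2\eta_j(P)+n. \tag{2}$$
Let $W:=\{-2n+1,\dots,2n^2-2n\}$, and let $\langle z\rangle$ be the element of $W$ that is congruent to $z$ modulo $2n^2$.

> 1. Let $E_h$ be the set of available arcs.
> 2. For $j=h,\dots,1$:
>    - Accept if some path in $E_j$ has $\langle\eta_j\rangle\le-n$.
>    - Let $E_{j-1}$ be the union of all paths in $E_j$ with $\langle\eta_j\rangle\le0$.
> 3. Accept iff some path in $E_0$ has $\langle\eta_0\rangle\le0$.
>
> **Algorithm 1:** Short Paths by Modular Filtering

**Lemma 2.** *Algorithm 1 accepts iff the available arcs contain a short path. It can be implemented by a monotone circuit with $O(|E|n^2h)$ gates.*

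*Proof.*

- **Correctness:** We show that, until the algorithm accepts, $E_j$ contains all available short paths and all paths in $E_j$ have $\eta_j\in W$. Then $\langle\eta_j\rangle=\eta_j$, and correctness follows from (1).

  The claim holds for $j=h$. Suppose it holds for $j$ and round $j$ does not accept. By (1), short paths are kept. If $E_{j-1}\ne\emptyset$, let $-g$ be the minimum of $\eta_j$ over its paths, so that $0\le g\le n-1$.

  Let $d$ denote distances from the source in $E_{j-1}$ under the lengths $\lfloor w(e)/2^j\rfloor$. The reduced length $\lfloor w(e)/2^j\rfloor+d(u)-d(u')$ of an arc $e=(u,u')$ is non-negative. Along a path $P$, the reduced lengths sum to $\eta_j(P)+g$. Every arc of $E_{j-1}$ lies on a path in $E_{j-1}$ with $\eta_j\le0$, so its reduced length is at most $g$.

  Hence *every* path in $E_{j-1}$ has $-g\le\eta_j\le(n-1)g$. By (2), it has $-2n+1\le\eta_{j-1}\le2(n-1)^2+n\le2n^2-2n$.

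- **Size:** In round $j$, make $2n^2$ copies of each node, which record the scaled length modulo $2n^2$. Forward and backward reachability in this acyclic graph give the acceptance test and $E_{j-1}$ with $O(|E|n^2)$ monotone gates. The output is the OR of all acceptance tests. □

### 4.2 Rounding of Profits

Set $Q:=n+\lceil n/\epsilon\rceil$ and $\bar p_i:=\lceil p_iQ/(B+1)\rceil$. Call $x$ *good* iff it is feasible and $\bar p(x)\ge Q$. All solutions are good, and every good $x$ satisfies
$$p(x)>(B+1)\frac{Q-n}{Q}\ge\frac{B+1}{1+\epsilon}. \tag{3}$$

As in [24, 25], build a graph on the nodes $(i,z)$ with $0\le i\le n$ and $0\le z\le Q$. For $b\in\{0,1\}$, an arc of length $b\cdot\min\{w_i,C+1\}$ leads from $(i-1,z)$ to $(i,\min\{Q,z+b\bar p_i\})$. It is available iff $b\in D_i$. The short paths from $(0,0)$ to $(n,Q)$ correspond to the good $x\in D$.

For each pair $(i,b)$, take a copy of the circuit of Lemma 2 with the input $[1-b\in D_i]$ replaced by 0. Translate it by Lemma 1(a), and add a clause saying that $X_i=b$ implies its output. Finally, add a standard adder encoding of $p(x)>B$.

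**Theorem 1.** *For $0<\epsilon\le1$, every Knapsack Constraint with numbers at most $U$, where $U\ge2$, has a decomposition of size $O(n^5\epsilon^{-1}\log U)$ that achieves $\epsilon$-GAC. It can be constructed in time polynomial in this size.*

*Proof.*

- **Correctness:** An assignment extends to a model iff it is good and has $p(x)>B$, that is, iff it is a solution.
- **$\epsilon$-GAC:** Suppose propagation ends in $D$ without failure, and let $b\in D_i$. The copy $(i,b)$ has value 1 on $D$, since otherwise $b$ would have been removed. So some good $x\in D$ has $x_i=b$. By (3), $p(x)+\epsilon P^*\ge(1+\epsilon)p(x)>B$.
- **Size:** There are $2n$ copies, and $|E|=O(n^2/\epsilon)$. □

## 5 Superpolynomial Search below Size $1/\epsilon$

Fix $\delta\in(0,1)$ and $N\ge1$. Choose a constant $k$ so large that $t:=\lfloor\delta k/3\rfloor$ satisfies
$$t^2>Nk,\qquad t+3\le\delta k,\qquad 2t+5\le k.$$
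All asymptotics in this section refer to a parameter $m\to\infty$.

### 5.1 Cliques as Knapsack Solutions

Take $k$ disjoint vertex classes $V_1,\dots,V_k$, each labelled with $1,\dots,m$. An *edge* is a pair of vertices from different classes. A vertex set is *transversal* iff it has at most one vertex in each class. Each edge gives $r:=m^t$ identical items, its *copies*. With $h:=\binom k2$, we have $n=hm^{t+2}$.

We enforce agreement between edges by a sum of squares, as in [3]. Number the pairs of classes by $\iota(i,j)\in\{0,\dots,h-1\}$. Let $i^+$ be the cyclic successor of $i$. Set $\gamma_{ii^+}:=2-k$, and $\gamma_{ij}:=1$ for $j\notin\{i,i^+\}$. Put
$$\beta:=hkm+1,\quad H:=(h+1)2^{h+1}\beta^k,\quad \tau:=hH+(2^h-1)\beta^k,\quad \Lambda:=2km^2n+1.$$
For the edge $e$ between $a\in V_i$ and $b\in V_j$, let
$$g(e):=H+2^{\iota(i,j)}\beta^k+\gamma_{ij}a\beta^{i-1}+\gamma_{ji}b\beta^{j-1}.$$
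Its copies have profit $2g(e)$ and weight $\Lambda g(e)+\gamma_{ij}a^2+\gamma_{ji}b^2$. Finally, set $C:=\Lambda\tau$, $B:=2\tau-1$, and $\epsilon:=1/(2\tau)$.

We have $m^k\le1/\epsilon=O(m^k)$. So for large $m$, we have $n\le(1/\epsilon)^\delta$, and all numbers are at most $\epsilon^{-2}$.

**Lemma 3.** *The solutions are exactly the selections of one copy of each edge of a transversal set of $k$ vertices. Every domain without a solution is $\epsilon$-infeasible.*

*Proof.* Let $g(x):=p(x)/2$. The quadratic terms in $w(x)$ sum to less than $\Lambda$ in absolute value, so a feasible $x$ has $g(x)\le\tau$. If $g(x)\le\tau-1$, then $(1+\epsilon)p(x)\le B$. This proves the second claim.

Suppose $g(x)=\tau$. Since $|g(e)-H|\le H/(2h+2)$, exactly $h$ items are selected. For each $i$, their terms with factor $\beta^{i-1}$ have a total coefficient of absolute value below $\beta$. Reducing modulo $\beta,\beta^2,\dots,\beta^k$ shows that these coefficients vanish. The $h$ powers $2^{\iota(i,j)}$ therefore sum to $2^h-1$, so every pair of classes occurs exactly once.

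Let $a_{ij}$ be the endpoint in $V_i$ of the edge selected for $\{i,j\}$. From $\sum_j\gamma_{ij}=0$ and $\sum_j\gamma_{ij}a_{ij}=0$, we get
$$w(x)-C=\sum_i\sum_{j\ne i}\gamma_{ij}a_{ij}^2=\sum_i\sum_{j\notin\{i,i^+\}}(a_{ij}-a_{ii^+})^2 .$$
So $x$ is feasible iff the endpoints agree within each class. Conversely, every selection as in the lemma has $g(x)=\tau$ and $w(x)=C$. □

Let $\chi$ colour the vertices independently and uniformly with $k-1$ colours. A set is *rainbow* iff it is transversal and its colours are distinct. The domain $D_\chi$ fixes all copies of monochromatic edges to 0 and leaves the other items free. By Lemma 3, it is $\epsilon$-infeasible.

### 5.2 Limits of Inference

Choose one copy of each edge as its *representative*. A *commitment* is a set $I$ of fewer than $t$ items, copies of distinct edges, whose endpoints form a transversal set $V(I)$. Define the domain $D(I,\chi)$ as follows.

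- The items of $I$ are fixed to 1.
- The representative of $e$ is free if $e$ has no copy in $I$ and $e\cup V(I)$ is rainbow.
- All other items are fixed to 0.

**Lemma 4.** *Let $F$ be a decomposition of size $S\le(1/\epsilon)^{1-\delta}$, and let $m$ be large. For every choice of representatives and every commitment $I$,*
$$\Pr_\chi\,[\,V(I)\text{ is rainbow and }F\text{ refutes }D(I,\chi)\,]\le n^{-t}/4.$$

We use the approximation method of Razborov [23] and of Alon and Boppana [5]. The rules of $F$ may depend on each other cyclically, and removing the cycles by Lemma 1(b) would destroy the exponent. We therefore work with the rules directly (compare [22]) and bound how often an approximation can change.

*Proof.* Let $R:=V(I)$. Let $\mathcal T$ consist of the transversal sets that contain $R$ and have at most $k-1$ vertices. A *full set* is a transversal set of $k$ vertices that contains $R$. An edge $e$ is *open* iff it has no copy in $I$ and $e\cup R$ is transversal. In that case $e\cup R\in\mathcal T$.

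**Closed families.** Let $s:=\lceil\log^2m\rceil$. A *sunflower* consists of $s$ distinct sets whose pairwise intersections all equal one set, its *kernel*. A family $\mathcal A\subseteq\mathcal T$ is *closed* iff it is closed under supersets within $\mathcal T$ and contains the kernel of each of its sunflowers. Intersections of closed families are closed, so every family has a closure.

By the Erdős–Rado lemma [16], more than $j!(s-1)^j$ sets of size $j$ contain a sunflower. So a closed family has at most $M_0:=k!\,s^k$ minimal members.

Now consider a decreasing sequence of closed families, of any length. A set that becomes minimal in some step properly contains a previously minimal set that is removed in this step. Call one such set its parent. A set is removed only once, so it has at most $M_0$ children. There are at most $M_0$ initially minimal sets and at most $k$ generations. Hence at most
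$$M_1:=kM_0^k=(\log m)^{O(1)}$$
sets are ever minimal in the sequence.

**Approximating the rules.** We assign a closed family $\mathcal A(z)$ to each atom $z$. Initially:

- $\mathcal A(X_j):=\emptyset$ for $j\in I$.
- $\mathcal A(\neg X_j):=\{A\in\mathcal T\mid e\subseteq A\}$ if $j$ represents an open edge $e$.
- $\mathcal A(\neg X_j):=\emptyset$ for all other $j\notin I$.
- $\mathcal A(z):=\mathcal T$ for all remaining atoms.

For a rule $\rho$, let $\mathcal B(\rho)$ be the closure of the union of the current families of its premises. While some rule $\rho$ with conclusion $z$ has $\mathcal A(z)\not\subseteq\mathcal B(\rho)$, replace $\mathcal A(z)$ by $\mathcal A(z)\cap\mathcal B(\rho)$. All families only decrease, so the process ends.

**At the end, $R\in\mathcal A(\bot)$.** Call a full set *exceptional* iff, for some rule $\rho$ with conclusion $z$, it is the union of a set that is at some time minimal in $\mathcal A(z)$ and a set that is at some time minimal in $\mathcal B(\rho)$. There are at most $2SM_1^2$ exceptional sets. There are $m^{k-|R|}\ge m^{k-2t}$ full sets, while $S=O(m^{k-\delta k})$ and $2t<\delta k$. So at least half of the full sets are not exceptional.

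Let $K$ be one of these. The items of $I$ and the representatives of the other edges of $K$ form a solution. Fix a model of $F$ that extends it, and regard $\bot$ as false. We claim that, at all times, $K$ contains a member of $\mathcal A(z)$ for every atom $z$ that is false in this model.

This holds initially. Suppose a false atom $z$ is updated by $\rho$. Then some premise of $\rho$ is false too. So $K$ contains a minimal member of $\mathcal A(z)$ and a minimal member of $\mathcal B(\rho)$. Their union is not $K$. It therefore belongs to $\mathcal T$ and to both families, which proves the claim.

Thus at least half of the full sets contain a minimal member of the final $\mathcal A(\bot)$. Minimal members other than $R$ account for at most $M_0m^{k-|R|-1}$ full sets. Hence $R\in\mathcal A(\bot)$.

**Refutation is unlikely.** For each rule, fix a way of building the final $\mathcal B(\rho)$ from the final families of its premises by adding supersets and kernels. This uses at most $|\mathcal T|\le(m+1)^k$ sunflowers. Call $\chi$ *bad* iff one of the sunflowers used has a rainbow kernel but no rainbow member.

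Given distinct colours on a kernel, the $s$ members are rainbow independently, each with probability at least $k^{-k}$. So $\chi$ is bad with probability at most
$$2S(m+1)^k(1-k^{-k})^s=m^{-\omega(1)}\le n^{-t}/4.$$

Suppose $\chi$ is not bad. If the final family of a conclusion has a rainbow member, then so does that of one of the premises. No literal fixed by $D(I,\chi)$ has a rainbow member in its family. By induction, no derived atom has one. If $R$ is rainbow, then $\bot$ is not derived. □

### 5.3 Limits of Search

It remains to show that a small search tree leads to a domain of the kind treated in Lemma 4. We follow a biased random branch, in the spirit of the asymmetric games of [11].

**Theorem 2.** *For all $\delta\in(0,1)$ and $N\ge1$, there are arbitrarily small $\epsilon>0$ and Knapsack Constraints with $n\le(1/\epsilon)^\delta$ items and numbers at most $\epsilon^{-2}$ with the following property. For every decomposition of size at most $(1/\epsilon)^{1-\delta}$, there is an $\epsilon$-infeasible domain for which every search tree has more than $(1/\epsilon)^N$ leaves.*

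*Proof.* Take the constraint of Section 5.1 and let $\alpha:=4t/r$. Suppose that every $D_\chi$ has a search tree with at most $\alpha^{-t}/4$ leaves, and fix one for each $\chi$.

Choose $\chi$ at random and walk down its tree. Let $I$ be the set of items set to 1 so far. Suppose the current node branches on a copy of $e$. If $|I|<t$, the edge $e$ has no copy in $I$, and $e\cup V(I)$ is rainbow, then toss a coin: take the 1-branch with probability $\alpha$, and otherwise the 0-branch. In all other cases, take the 0-branch. The set $V(I)$ stays rainbow.

A leaf with $|I|=t$ is reached with probability at most $\alpha^t$. So the walk ends with $|I|=t$ with probability at most $1/4$.

The expected number of tosses is $\mathbb E|I|/\alpha\le r/4$. Choose the representatives uniformly and independently of the walk. Then the probability that a coin was tossed for a representative is at most $1/4$.

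With probability at least $1/2$, neither event occurs. In that case $I$ is a commitment. Every item fixed to 0 at the leaf either is not a representative, or is a copy of an edge $e$ that has a copy in $I$ or for which $e\cup V(I)$ is not rainbow. So $D(I,\chi)$ is a subdomain of the leaf, and $F$ refutes it.

There are at most $n^t$ commitments, so Lemma 4 bounds the probability of this outcome by $1/4$. This is a contradiction. Hence some $D_\chi$ needs more than $\alpha^{-t}/4=\Omega(m^{t^2})$ leaves, which exceeds $(1/\epsilon)^N=O(m^{Nk})$ for large $m$. □

Taking $\delta$ small shows that the exponent of $1/\epsilon$ in Theorem 1 is optimal, even if search is allowed.

**Corollary 1.** *For no $\eta>0$ do all Knapsack Constraints have, for all $\epsilon$, decompositions of size $(n\log U)^{O(1)}(1/\epsilon)^{1-\eta}$ under which every $\epsilon$-infeasible domain has a search tree of size polynomial in $n$, $\log U$, and $1/\epsilon$. In particular, this size does not suffice for $\epsilon$-GAC.*

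## 6 Exponential Search for Subset-Sum Constraints

The domains above become easy after a constant number of items have been selected. For an exponential bound, we need domains that stay hard after many arbitrary decisions. We obtain them from linear equations, which are known to be hard for monotone circuits [18]. We must keep the number of unknowns very small, because it determines $\epsilon$.

### 6.1 Linear Equations in Few Unknowns

Let $v\ge1$ be an integer and $q\ge200v$ a prime. Set $\ell:=22v$, $L:=9\ell$, and $\kappa:=q^8$. A *point* is a pair $(\xi,y)\in\mathbb F_{q^9}\times\mathbb F_q$. For a polynomial $f$ of degree below $\ell$ over $\mathbb F_{q^9}$, let
$$\Gamma_f:=\{(\xi,\mathrm{Tr}\,f(\xi))\mid \xi\in\mathbb F_{q^9}\},$$
where $\mathrm{Tr}$ is the trace onto $\mathbb F_q$. For uniformly random $f$, any $\ell$ of the values $\mathrm{Tr}\,f(\xi)$ are independent and uniform.

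View $f$ as a vector in $\mathbb F_q^L$. Then $\mathrm{Tr}\,f(\xi)=a_\xi\cdot f$ for suitable $a_\xi\in\mathbb F_q^L$, so each point is a linear equation in $f$. A set $Z$ of points is *inconsistent* iff no $\Gamma_f$ contains it. By linear algebra, this holds iff
$$\sum_{z=(\xi,y)\in Z}\lambda_z\,(a_\xi,y)=(0,\dots,0,1)\quad\text{for some }\lambda_z\in\mathbb F_q. \tag{4}$$

A *term* is a set of points with distinct first coordinates. A random term $A$ is *spread* iff $\mu(J):=\Pr[J\subseteq A]\le\kappa^{-|J|}$ for all sets $J$. Spread distributions underlie the robust sunflower lemmas [6] and their use for monotone circuits [13]; see [12] for work on derandomized sunflowers. We need a version for limited independence, which we prove directly.

**Lemma 5.** *Let $A$ be a spread random term with at most $2v$ points. With probability at least $1-2v\,q^{-18v}$ over $f$, some term in the support of $A$ is contained in $\Gamma_f$.*

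*Proof.* For a point $z$, let $\phi_z:=q\,[z\in\Gamma_f]-1$. It has mean 0 and absolute value at most $q$. Expanding $\prod_{z\in A}(1+\phi_z)$ gives
$$\mathbb E_A\big[q^{|A|}[A\subseteq\Gamma_f]\big]=1+\sum_{j=1}^{2v}g_j,\qquad g_j:=\sum_{|J|=j}\mu(J)\prod_{z\in J}\phi_z .$$
If the left side is 0, then $|g_j|\ge2^{-j}$ for some $j$. Fix $j$, and let $t$ be the largest even integer with $jt\le\ell$. Then $jt\ge18v$.

Expand $\mathbb E_f[g_j^t]$ as a sum over sequences $J_1,\dots,J_t$ of terms. By $\ell$-wise independence, a sequence contributes nothing if some first coordinate occurs in it exactly once. Otherwise it contributes at most $q^{jt}\prod_i\mu(J_i)$.

Call a point of $J_i$ *old* iff its first coordinate occurs in $J_1,\dots,J_{i-1}$. A contributing sequence has at least $jt/2$ old points. Given $J_1,\dots,J_{i-1}$, at most $\ell q\le q^2$ points can be old. For a set $O$ of $o$ such points, the sets $J\supseteq O$ of size $j$ have total $\mu$-value at most $\kappa^{-o}(2v)^{j-o}$. Therefore
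$$\sum_{|J_i|=j}\mu(J_i)\,q^{6\,\mathrm{old}(J_i)}\le\sum_{o=0}^jq^{2o}q^{6o}\kappa^{-o}(2v)^{j-o}\le(2v+1)^j .$$
Applying this for $i=t,\dots,1$ gives
$$\mathbb E_f[g_j^t]\le q^{jt}q^{-3jt}(2v+1)^{jt}\le(2q)^{-jt}.$$
By Markov's inequality, $\Pr[|g_j|\ge2^{-j}]\le q^{-jt}\le q^{-18v}$. Now sum over $j$. □

**Lemma 6.** *Consider a monotone circuit with one input per point and at most $q^v/4$ gates. If it accepts all inconsistent sets of $L+1$ points, then it rejects $\Gamma_f$ with probability at most $1/4$.*

*Proof.* Let $Z$ be a uniformly random term with $L+1$ points. As there are $q^L$ polynomials, $Z$ is inconsistent with probability at least $1-1/q$. Since $L+1\le q$, it contains a given term of size $j$ with probability at most $q^{-9j}$.

A family of terms *accepts* a set iff the set contains one of the terms. We approximate each gate by a family of terms of size at most $v$, with at most $\kappa^j$ terms of each size $j$. Inputs and constants are represented exactly.

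At an OR gate, take the union of the two families. At an AND gate, take all pairwise unions that are terms. These operations make no error on $Z$ or $\Gamma_f$. They give at most $4\kappa^{2v}$ terms, each of size at most $2v$. We shrink this family in two steps.

- **Replacing:** Suppose the terms of some size $j$ form a family $\mathcal F$ with $|\mathcal F|>\kappa^j$. Choose a maximal set $K$ that is contained in at least $\kappa^{-|K|}|\mathcal F|$ of them. There are at least two such terms. By maximality, $A\setminus K$ is spread when $A$ is uniform among them. Replace these terms by $K$, and repeat as long as possible.

  No accepted set is lost. By Lemma 5, one replacement makes $\Gamma_f$ newly accepted with probability at most $2v\,q^{-18v}$. The total for one gate is at most $4\kappa^{2v}\cdot2v\,q^{-18v}\le q^{-v}$.

- **Deleting:** Now delete all terms with more than $v$ points. This loses $Z$ with probability at most $\sum_{j>v}\kappa^jq^{-9j}\le q^{-v}$.

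The family at the output thus accepts $Z$ with probability at least $3/4-1/q$. Its non-empty terms account for at most $\sum_{j\ge1}q^{-j}\le2/q$. So it contains the empty term and accepts every $\Gamma_f$. The circuit can therefore reject $\Gamma_f$ only if some replacement made $\Gamma_f$ newly accepted. This has probability at most $1/4$. □

### 6.2 Blocks of Items

Fix $\delta\in(0,1)$ and set $c:=\delta/40000$; we do not optimize this constant. Let $n$ be large and $2^{-n^c}\le\epsilon\le n^{-1/c}$. Choose a prime $q$ with $n^{\delta/12}/2\le q\le n^{\delta/12}$, and set
$$v:=\left\lfloor\frac{\log(1/\epsilon)}{400\log n}\right\rfloor,\qquad r:=\left\lfloor\frac{n}{4q^{10}}\right\rfloor .$$
Then $v\ge1$, $200v\le q$, and $q^v\ge(1/\epsilon)^{\delta/10400}$.

We create *blocks* $b$, each with a vector $u_b\in\mathbb N^{L+1}$.

- For each point $(\xi,y)$, there is a block with vector $(a_\xi,y)$, whose entries are read as integers in $\{0,\dots,q-1\}$.
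- For each unit vector $e_i$, there are two *carry blocks*, with vectors $qe_i$ and $q^2e_i$.

Each block consists of $r$ pairs of items, so there are at most $n$ items. Let $\mathrm{val}(u):=2\sum_iu_i\,n^{2(i-1)}$. Every item of block $b$ has weight and profit $\mathrm{val}(u_b)$. Set $C:=\mathrm{val}(e_{L+1}+r\sum_bu_b)$ and $B:=C-1$.

Suppose $x$ selects $r+\lambda_b$ items from each block $b$. All entries of $\sum_b\lambda_bu_b-e_{L+1}$ have absolute value below $n^2$. So $x$ is a solution iff
$$\sum_b\lambda_bu_b=e_{L+1}. \tag{5}$$
Moreover, $C\le2n^{2L+2}\le n^{400v}\le1/\epsilon$. A feasible non-solution has profit at most $C-2$, and hence $(1+\epsilon)p(x)\le B$. So every domain without a solution is $\epsilon$-infeasible.

### 6.3 Size of a Cover

**Theorem 3.** *For every $\delta\in(0,1)$, there is $c>0$ such that the following holds for all sufficiently large $n$ and all $2^{-n^c}\le\epsilon\le n^{-1/c}$. There is a Subset-Sum Constraint with at most $n$ items and capacity at most $1/\epsilon$ such that, for every decomposition of size at most $(1/\epsilon)^c$, some $\epsilon$-infeasible domain has no cover with fewer than $2^{n^{1-\delta}}$ members.*

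*Proof.* Take the constraint of Section 6.2 and such a decomposition $F$. We use a random restriction of the blocks, as is common for substituted formulas in proof complexity [9]. Choose, uniformly and independently:

- a polynomial $f$,
- an assignment $\tilde x$ that selects exactly one item of each pair, and
- $q$ *spare* pairs in each block.

Let $D$ leave the carry blocks and the blocks of $\Gamma_f$ free, and fix all other items as in $\tilde x$. A solution in $D$ would turn (5), taken modulo $q$, into (4) for the consistent set $\Gamma_f$. So $D$ is $\epsilon$-infeasible.

For a set $Z$ of points, let $D'(Z)$ leave free only the spare pairs of the carry blocks and of the blocks of $Z$. All other items are fixed as in $\tilde x$. We estimate the probability that $F$ refutes $D'(\Gamma_f)$ in two ways.

- **Inference makes it small.** Let $Z$ be an inconsistent set of $L+1$ points, and take $\lambda_z\in\{0,\dots,q-1\}$ as in (4). The entries of $\sum_z\lambda_zu_z-e_{L+1}$ are multiples of $q$ in $[0,q^3)$. They can be cancelled by the carry blocks with coefficients in $\{-(q-1),\dots,0\}$. The spare pairs of a block realize every coefficient in $\{-q,\dots,q\}$. So $D'(Z)$ contains a solution and is not refuted.

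  Fix $\tilde x$ and the spare pairs. Every input bit that describes $D'(Z)$ is then a constant or of the form $[z\in Z]$. Lemma 1(b) gives a monotone circuit that accepts $Z$ iff $D'(Z)$ is not refuted. It has $O((1/\epsilon)^{3c})\le q^v/4$ gates. By Lemma 6, $F$ refutes $D'(\Gamma_f)$ with probability at most $1/4$.

- **Small covers would make it large.** Let $d:=\lfloor r/(4q)\rfloor$, and suppose that every possible $D$ has a cover with at most $2^d/4$ members. Condition on $f$ and on the part of $\tilde x$ that $D$ fixes. This determines $D$, and we fix such a cover.

  Say that a member *touches* a free pair of $D$ iff it fixes one of its items. A member that touches more than $d$ free pairs contains $\tilde x$ with probability at most $2^{-d}$. So with probability at least $3/4$, $\tilde x$ lies in a member that touches at most $d$ free pairs. Take the first such member.

  Each pair that it touches is spare with probability $q/r$. So with probability at least $3/4$, none is. The member then contains $D'(\Gamma_f)$, which is therefore refuted. This happens with probability at least $9/16$ in total.

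The two estimates contradict each other. So some $D$ has only covers with more than $2^d/4$ members. Since $d=\Omega(n/q^{11})=\Omega(n^{1-11\delta/12})$, this exceeds $2^{n^{1-\delta}}$ for large $n$. □

For a fixed $a\ge1/c$ and $\epsilon=n^{-a}$, the constraint of Theorem 3 has a polynomial-size decomposition that needs no search on $\epsilon$-infeasible domains, by Theorem 1. Yet every decomposition of size $n^{ca}$ needs $2^{n^{1-\delta}}$ search nodes or explanations on one of them.

## 7 Conclusion and Future Work

Approximated consistency for Knapsack Constraints can be achieved by unit propagation, with a size that is linear in $1/\epsilon$ and polynomial in the input length. For search on the item variables, this amount of inference is necessary in the worst case. Any smaller exponent of $1/\epsilon$ makes the search superpolynomial. A sufficiently small exponent makes it nearly exponential in the number of items.

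Three questions remain.

First, we do not know whether the exponential bound of Theorem 3 extends up to the threshold of Theorem 2.

Second, our lower bounds do not cover solvers that branch on, or learn clauses over, auxiliary variables. For Theorem 3, some such restriction is necessary. If the partial sums are available in binary, a solver can branch on the middle sum and continue in a half that has no completion, which takes $(1/\epsilon)^{O(\log n)}$ leaves. The best trade-off for such solvers is open.

Third, the factor $n^5$ in Theorem 1 is too large for practical use. It would be useful to know how far it can be reduced while keeping the dependence on $1/\epsilon$ linear.
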